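# On the Global Convergence of Actor-Critic for Ergodic LQR: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Hong and Wang (2019) proved that natural actor-critic with a gradient temporal difference critic converges linearly to the optimal policy of the linear quadratic regulator with ergodic cost. We give a short, self-contained proof for the same algorithm, stepsizes and projection sets. The actor is handled by one matrix inequality, which yields stability and descent together. The critic is handled by the basic projected-gradient inequality and summation by parts. We need no perturbation theory, truncation, mixing coefficients or saddle-point convergence theorem. The argument also lowers the sample complexity bound for the unchanged algorithm from $\tilde O(\epsilon^{-5})$ to $\tilde O(\epsilon^{-1})$.

## 1 Introduction

An actor-critic method (Konda and Tsitsiklis, 2000) improves a policy along a direction computed from an estimated action-value function. For the linear quadratic regulator (LQR), a convergence proof faces two obstacles: (i) the critic learns from dependent and unbounded data, and (ii) its error can push the actor to an unstable policy. Yang et al. (2019) established global linear convergence for natural actor-critic with a gradient temporal difference (GTD) critic. For (i), they locate the dual maximizers of a minimax problem, truncate the features, and bound the resulting bias. They then invoke a mixing estimate of Tu and Recht (2018) and a saddle-point theorem of Wang et al. (2017). For (ii), they compare each update with an exact one, using a perturbation bound of Fazel et al. (2018).

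In this paper, we prove their theorem without these steps. First, we keep the critic's error inside a matrix inequality, where the state cost absorbs it. The current value matrix then certifies that the next policy is stable. Second, we estimate the noise through its moments, so nothing has to be truncated. Third, we test the projected-gradient inequality on a small ball, which bounds the critic's error without a duality gap. The only probabilistic results we quote are Gaussian moment formulas and Burkholder's inequality.

The proof draws on two lines of work.

(i) *Policy optimization for LQR.* The cost-difference identity and gradient domination, which we rederive, are due to Fazel et al. (2018). Using the old value matrix as a Lyapunov function for the new policy is classical in policy iteration (Hewer, 1971). Related matrix-order arguments appear in Bhole et al. (2026) and Na and Lee (2026). The closest work after Yang et al. is Ju et al. (2022). They observed that the actor's loss is quadratic in the critic's error, and that the cost controls the size and mixing rate of a policy. We use both observations. They obtain $\tilde O(\epsilon^{-1})$ samples with a different, multi-epoch critic, and their actor analysis still goes through an exact update and a perturbation lemma. Chen et al. (2023) and Zhou and Lu (2023) study single-loop variants, assuming that the iterates stay uniformly stable.

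(ii) *Stochastic approximation with Markov noise.* The saddle-point view of GTD is due to Liu et al. (2015), and our use of the projected-gradient inequality follows Nemirovski et al. (2009). Splitting dependent noise into a martingale and a telescoping sum is the Poisson-equation method (Gordin, 1969; Benveniste et al., 1990). Recent finite-time uses include Haque and Maguluri (2024), Lee and Orabona (2026), and Biyikoglu and Srikant (2026). We prove the instance we need. The improved sample complexity reflects the averaging effect of Polyak and Juditsky (1992).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. For a random $X$, let $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The map $\operatorname{svec}$ identifies symmetric matrices with vectors and preserves inner products. We write $a\lesssim b$ if $a\le Cb$, where $C$ is a polynomial in the initial cost $J_0$. Its coefficients are nonnegative and depend only on the fixed data $A,B,Q,R,\Psi,\sigma,\alpha,C_\Omega$ introduced below.

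## 2 Background

### 2.1 Linear Quadratic Regulator

The state $x_t\in\mathbb R^d$ and action $u_t\in\mathbb R^k$ obey
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad \xi_t\sim N(0,\Psi)\ \text{i.i.d.}$$
The cost of $z=(x,u)$ is $c(z)=z^\top Dz$, where $D=\operatorname{diag}(Q,R)$. The matrices $Q,R,\Psi$ are positive definite, with smallest eigenvalues $q,r,\psi$. Policy $K$ plays $u_t=-Kx_t+\sigma\eta_t$, with $\sigma>0$ fixed and independent $\eta_t\sim N(0,I_k)$. Put
$$A_K=A-BK,\qquad D_K=Q+K^\top RK,\qquad \Psi_\sigma=\Psi+\sigma^2BB^\top .$$
We call $K$ *stable* if $\rho(A_K)<1$. In that case the equations
$$\Sigma_K=\Psi_\sigma+A_K\Sigma_KA_K^\top,\qquad P_K=D_K+A_K^\top P_KA_K \tag{2.1}$$
have unique solutions $\Sigma_K\succeq\psi I$ and $P_K\succeq qI$, and the stationary law of the state is $N(0,\Sigma_K)$. The first equation gives, for every $X$,
$$\operatorname{tr}\big[(X-A_K^\top XA_K)\Sigma_K\big]=\operatorname{tr}(X\Psi_\sigma). \tag{2.2}$$
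Hence the ergodic cost, which is the stationary mean of $c$, equals
$$J(K)=\operatorname{tr}(D_K\Sigma_K)+\sigma^2\operatorname{tr}R=\operatorname{tr}(P_K\Psi_\sigma)+\sigma^2\operatorname{tr}R. \tag{2.3}$$
We are given a stable $K_0$, and $K^*$ denotes the optimal stable policy. Write $J_0=J(K_0)$ and $\Delta_0=J_0-J(K^*)$. We call $K$ *admissible* if it is stable and $J(K)\le J_0$.

### 2.2 Moment Inequalities

For $z\sim N(0,S)$, symmetric $V$ and $p\ge2$, the Gaussian moment bound and Isserlis' formula read
$$\|z\|_p\le\sqrt{p\operatorname{tr}S},\qquad \mathbb E\big[\big(z^\top Vz-\operatorname{tr}(VS)\big)zz^\top\big]=2SVS. \tag{2.4}$$
For real martingale differences $X_t$ and $p\ge2$, the inequalities of Burkholder (1988) and Minkowski give
$$\Big\|\sum_tX_t\Big\|_p\le p\,\Big\|\Big(\sum_tX_t^2\Big)^{1/2}\Big\|_p\le p\Big(\sum_t\|X_t\|_p^2\Big)^{1/2}. \tag{2.5}$$

## 3 Actor-Critic Algorithm for LQR

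### 3.1 Natural Gradient for Ergodic LQR

For stable $K$, the quadratic part of the action-value function and the natural gradient are given by
$$\Theta_K=D+\begin{pmatrix}A&B\end{pmatrix}^{\top} P_K\begin{pmatrix}A&B\end{pmatrix},\qquad E_K=\Theta_K^{22}K-\Theta_K^{21}=(R+B^\top P_KB)K-B^\top P_KA .$$
Superscripts denote blocks. For our purposes these formulas are definitions.

Under policy $K$, the pair $z_t=(x_t,u_t)$ satisfies
$$z_{t+1}=Lz_t+\text{i.i.d. centered Gaussian noise},\qquad L=\begin{pmatrix}I\\-K\end{pmatrix}\begin{pmatrix}A&B\end{pmatrix}.$$
Let $N(0,S)$ be its stationary law.

**Proposition 3.1.** If $K$ is admissible, then $\|\Sigma_K\|\le J_0/q$, $\|P_K\|\le J_0/\psi$, and
$$\|K\|_F+\|S\|+\|S^{-1}\|+\sum_{j\ge0}\|L^j\|\lesssim1 .$$

*Proof.* See §A.1. ∎

### 3.2 Natural Actor-Critic Algorithm

The critic estimates $\vartheta^*=(J(K),\operatorname{svec}\Theta_K)$. With $\phi_t=\operatorname{svec}(z_tz_t^\top)$, define
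$$H_t=\begin{pmatrix}1&0\\ \phi_{t-1}&\phi_{t-1}(\phi_{t-1}-\phi_t)^\top\end{pmatrix},\qquad b_t=c(z_{t-1})\begin{pmatrix}1\\ \phi_{t-1}\end{pmatrix},$$
and let $H$ and $b$ be their stationary means.

**Lemma 3.2.** If $K$ is admissible, then $H\vartheta^*=b$ and $\|H^{-1}\|\lesssim1$.

*Proof.* See §A.2. ∎

GTD updates a primal-dual pair $w=(\vartheta,\omega)$ in a convex set $\mathcal X=\mathcal X_\Theta\times\mathcal X_\Omega$, using
$$g_t(w)=\big(H_t^\top\omega,\ \omega-H_t\vartheta+b_t\big).$$
The following is Algorithms 1 and 2 of Yang et al. in vector form.

> **Algorithm.** For $n=0,\dots,N-1$:
>
> **Critic.** Put $K=K_n$ and $T=T_n$, and choose any $w_0\in\mathcal X$. Draw $x_0\sim N(0,\Sigma_K)$ and follow policy $K$. For $t=1,\dots,T$, take the projected step
> $$w_t=\Pi_{\mathcal X}\big[w_{t-1}-\alpha_tg_t(w_{t-1})\big].$$
> Return $\hat\vartheta=(\hat J,\operatorname{svec}\hat\Theta)=\sum_{t=1}^T\alpha_t\vartheta_t\big/\sum_{t=1}^T\alpha_t$.
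>
> **Actor.** Set $K_{n+1}=K_n-\gamma(\hat\Theta^{22}K_n-\hat\Theta^{21})$.

Both $T_n$ and $w_0$ may depend on earlier rounds.

## 4 Theoretical Results

We use the parameters of Yang et al. Their theorem prints $\gamma$ without the inverse, and we take the value used in their proof.

**Assumption 4.1.** The policy $K_0$ is stable. For constants $\alpha,C_\Omega>0$,
$$\alpha_t=\alpha/\sqrt t,\qquad \gamma=\big(\|R\|+\|B\|^2J_0/\psi\big)^{-1},$$
$$\mathcal X_\Theta=\{0\le\vartheta^1\le J_0,\ \|\vartheta^2\|\le R_\Theta\},\qquad \mathcal X_\Omega=\{|\omega^1|\le J_0,\ \|\omega^2\|\le(1+\|K\|_F^2)^2R_\Omega\},$$
where $R_\Theta=\|Q\|_F+\|R\|_F+\sqrt d\,(\|A\|_F^2+\|B\|_F^2)J_0/\psi$ and $R_\Omega=C_\Omega R_\Theta J_0^2/q^2$.

For admissible $K$, Proposition 3.1 gives $\sup_{w\in\mathcal X}\|w\|\lesssim1$ and
$$\|\Theta_K\|_F\le\|D\|_F+(\|A\|_F^2+\|B\|_F^2)J_0/\psi\le R_\Theta, \tag{4.1}$$
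so $\vartheta^*\in\mathcal X_\Theta$. Since $J_0\ge\sigma^2\operatorname{tr}R$, the set $\mathcal X_\Omega$ contains a ball around $0$ whose positive radius depends only on the fixed data.

**Theorem 4.2 (Policy evaluation).** Under Assumption 4.1, let $K$ be admissible, $T\ge2$ and $p\ge2$. With probability at least $1-e^{-p}$,
$$\|\hat\Theta-\Theta_K\|_F^2\le\|\hat\vartheta-\vartheta^*\|^2\lesssim\frac{p^4\log T}{\sqrt T}.$$

*Proof.* See §5.1. ∎

Taking $p=4\log T$ gives the rate $\log^5T/\sqrt T$ with probability $1-T^{-4}$. Yang et al. obtain $\log^6T/\sqrt T$ at this confidence level.

**Theorem 4.3 (Global convergence).** Under Assumption 4.1, put $\lambda=\gamma r\psi/\|\Sigma_{K^*}\|$. There is a polynomial $\Upsilon=\Upsilon(J_0)\ge1$ such that the following hold for $0<\epsilon\le\Delta_0$.

(a) Let $p\ge2$, and suppose that every $T_n$ is at least $2$ and satisfies
$$\sqrt{T_n}/\log T_n\ge\Upsilon p^4/\epsilon. \tag{4.2}$$
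With probability at least $1-Ne^{-p}$, for all $n\le N$ the policy $K_n$ is admissible and
$$J(K_n)-J(K^*)\le\max\{\epsilon,\ (1-\lambda/2)^n\Delta_0\}.$$

(b) Suppose that $\epsilon\le1$ and
$$\frac{2\|\Sigma_{K^*}\|}{\gamma r\psi}\log\frac{\Delta_0}{\epsilon}\le N\le\exp(\epsilon^{-1/4}),\qquad T_n\ge(2^{18}\Upsilon)^3\epsilon^{-5}.$$
Then $J(K_N)-J(K^*)\le\epsilon$ with probability at least $1-\epsilon^{10}$.

*Proof.* See §5.2. ∎

Part (b) contains the main theorem of Yang et al. For small $\epsilon$, they take $N>C\|\Sigma_{K^*}\|\gamma^{-1}\log(2\Delta_0/\epsilon)$, which presupposes $\Delta_0>0$. Their proof has $C=2/(r\psi)$, and its final union bound takes $N$ of order $\log(1/\epsilon)$, which lies in our range. They also require
$$T_n\ge\operatorname{poly}(\|K_n\|,J_0)\cdot\kappa_n^{-5}\,[1-\rho(A_{K_n})]^{-5/2}\,\epsilon^{-5},$$
where $\kappa_n$ is a lower bound on the smallest singular value of $H$. The first row of $H$ is a unit vector, so $\kappa_n\le1$. Both extra factors are therefore at least one, and our condition does without them.

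The next refinement is not needed for their theorem.

**Corollary 4.4 (Sample complexity).** After enlarging $\Upsilon$, Theorem 4.3(a) remains true with (4.2) replaced by
$$\sqrt{T_n}/\log T_n\ge\Upsilon p^4/(\Delta_0\sqrt\epsilon).$$
Thus, for fixed $K_0$, accuracy $\epsilon$ is reached with probability $1-\delta$ from $\epsilon^{-1}\operatorname{polylog}(1/\epsilon,1/\delta)$ transitions in total.

*Proof.* See §5.3. ∎

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.2

Let $\mathcal F_t=\sigma(z_0,\dots,z_t)$, so that $w_t$ is $\mathcal F_t$-measurable. The map $g_t$ is affine in $w$, and its coefficients are fixed polynomials of degree at most four in $(z_{t-1},z_t)$. By (2.4), the bound on $\mathcal X$, and the nonexpansiveness of projection, for every $p\ge2$,
$$\|g_t(w_{t-1})\|_p\lesssim p^2,\qquad \|w_t-w_{t-1}\|_p\lesssim p^2\alpha_t. \tag{5.1}$$
Sums over $t$ run from $1$ to $T$ unless indicated. Note that $\sum\alpha_t\ge\alpha\sqrt T$ and $\sum\alpha_t^2\lesssim\log T$.

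**Step 1.** We show that the noise averages out along the iterates.

**Lemma 5.1.** Let $f$ be a polynomial of degree at most four, with coefficients of size $\lesssim1$, such that $f_t=f(z_{t-1},z_t)$ has mean zero. Let $h$ be a product of at most two coordinates of $w$, the constant $1$ included. Then
$$\Big\|\sum\alpha_th(w_{t-1})f_t\Big\|_p\lesssim p^4\log T .$$

*Proof.* Fix $t\ge0$. Start a second chain from an independent $z_t'\sim N(0,S)$ and drive it with the same subsequent noise. It is stationary and independent of $\mathcal F_t$, and $z_{t+j}-z'_{t+j}=L^j(z_t-z_t')$. Since $\nabla f$ has degree at most three, the mean value theorem, Cauchy–Schwarz and (2.4) give, for $j\ge1$,
$$\big\|\mathbb E[f_{t+j}\mid\mathcal F_t]\big\|_p\le\big\|f_{t+j}-f(z'_{t+j-1},z'_{t+j})\big\|_p\lesssim p^2\big(\|L^{j-1}\|+\|L^j\|\big).$$
By Proposition 3.1, the series $U_t=\sum_{j\ge1}\mathbb E[f_{t+j}\mid\mathcal F_t]$ converges, and $\|U_t\|_p\lesssim p^2$ for every $p\ge2$. By the tower property, $m_t=f_t+U_t-U_{t-1}$ is a martingale difference.

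Put $a_t=\alpha_th(w_{t-1})$, which is $\mathcal F_{t-1}$-measurable. Summation by parts gives
$$\sum a_tf_t=\sum a_tm_t+a_1U_0-a_TU_T+\sum_{t=1}^{T-1}(a_{t+1}-a_t)U_t. \tag{5.2}$$
On $\mathcal X$, both $|h|$ and the Lipschitz constant of $h$ are $\lesssim1$. Hence (5.1) yields
$$|a_t|\lesssim\alpha_t,\qquad \|a_{t+1}-a_t\|_{2p}\lesssim\alpha_t-\alpha_{t+1}+p^2\alpha_t^2 .$$
By (2.5), the martingale in (5.2) has $p$-norm $\lesssim p^3\sqrt{\log T}$. By Cauchy–Schwarz, the remaining terms have total $p$-norm $\lesssim p^2+p^4\sum\alpha_t^2\lesssim p^4\log T$. ∎

**Step 2.** We sum the projected-gradient inequality. By Lemma 3.2, the mean of $g_t(w)$ for fixed $w$ is
$$g(w)=\big(H^\top\omega,\ \omega-H(\vartheta-\vartheta^*)\big).$$
Put $\zeta_t=g(w_{t-1})-g_t(w_{t-1})$ and
$$Z=\frac1{\sqrt T}\Big(1+\sum\alpha_t^2\|g_t(w_{t-1})\|^2+\Big|\sum\alpha_t\langle\zeta_t,w_{t-1}\rangle\Big|+\Big\|\sum\alpha_t\zeta_t\Big\|\Big).$$
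Written in coordinates, the last two sums split into a fixed number of sums covered by Lemma 5.1. The first sum is controlled by (5.1) with exponent $2p$. Thus $\|Z\|_p\lesssim p^4\log T/\sqrt T$. Markov's inequality gives $\mathbb P(Z>e\|Z\|_p)\le e^{-p}$, so
$$Z\lesssim p^4\log T/\sqrt T\quad\text{with probability at least }1-e^{-p}. \tag{5.3}$$

The rest of the proof is deterministic. For every $w\in\mathcal X$, nonexpansiveness gives
$$\|w_t-w\|^2\le\|w_{t-1}-w\|^2-2\alpha_t\langle g_t(w_{t-1}),w_{t-1}-w\rangle+\alpha_t^2\|g_t(w_{t-1})\|^2 .$$
Substitute $g_t(w_{t-1})=g(w_{t-1})-\zeta_t$ in the inner product and sum over $t$. This yields
$$\frac{\sum\alpha_t\langle g(w_{t-1}),w_{t-1}-w\rangle}{\sum\alpha_t}\lesssim Z\qquad\text{for all }w\in\mathcal X. \tag{5.4}$$

**Step 3.** We read off the error. For $w'=(\vartheta',\omega')$ and $w=(\vartheta,\omega)$, the terms bilinear in $(\vartheta',\omega')$ cancel:
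$$\langle g(w'),w'-w\rangle=\|\omega'\|^2+\langle H^\top\omega',\vartheta^*-\vartheta\rangle+\langle H(\vartheta'-\vartheta^*)-\omega',\omega\rangle .$$
This is convex in $w'$. Let $(\bar\vartheta,\bar\omega)=\sum\alpha_tw_{t-1}/\sum\alpha_t$. By (5.4) and Jensen's inequality, for all $(\vartheta,\omega)\in\mathcal X$,
$$\|\bar\omega\|^2+\langle H^\top\bar\omega,\vartheta^*-\vartheta\rangle+\langle H(\bar\vartheta-\vartheta^*)-\bar\omega,\omega\rangle\lesssim Z. \tag{5.5}$$
Take $\vartheta=\vartheta^*$, and maximize over $\omega$ in the fixed ball contained in $\mathcal X_\Omega$. We obtain
$$\|\bar\omega\|^2+\|H(\bar\vartheta-\vartheta^*)-\bar\omega\|\lesssim Z .$$

The output $\hat\vartheta$ differs from $\bar\vartheta$ by an index shift. Since $\alpha_t$ decreases, summation by parts gives $\|\sum\alpha_t(\vartheta_t-\vartheta_{t-1})\|\le2\alpha\max_{0\le t\le T}\|\vartheta_t\|$. Hence $\|\hat\vartheta-\bar\vartheta\|\lesssim T^{-1/2}\le Z$. Using $\|H^{-1}\|\lesssim1$, we conclude that
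$$\|\hat\vartheta-\vartheta^*\|\lesssim\|\bar\omega\|+Z\lesssim\sqrt Z+Z. \tag{5.6}$$
The left side is also $\lesssim1$, because both points lie in $\mathcal X_\Theta$. Therefore $\|\hat\vartheta-\vartheta^*\|^2\lesssim Z$, and (5.3) completes the proof. ∎

### 5.2 Proof of Theorem 4.3

**Step 1.** We analyze one inexact update.

**Lemma 5.2.** Let $K$ be admissible, and let $\hat E$ satisfy $\nu:=\gamma\|\hat E-E_K\|^2/q\le1/2$. Then $K^+=K-\gamma\hat E$ is stable, and
$$J(K^+)-J(K^*)\le(1-\lambda)\,[J(K)-J(K^*)]+2\nu J_0 .$$

*Proof.* Write $P=P_K$, $E=E_K$ and $G=R+B^\top PB$. Proposition 3.1 gives $rI\preceq G\preceq\gamma^{-1}I$. For any $K'=K+X$, stable or not, expanding and using (2.1) gives
$$M(K'):=D_{K'}+A_{K'}^\top PA_{K'}-P=X^\top E+E^\top X+X^\top GX .$$
If $K'$ is stable, then (2.2) and (2.3) give
$$J(K')-J(K)=\operatorname{tr}[M(K')\Sigma_{K'}]. \tag{5.7}$$

Completing the square with $G\succeq rI$ shows that $M(K^*)\succeq-E^\top E/r$. By (5.7),
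$$J(K)-J(K^*)\le\|\Sigma_{K^*}\|\,\|E\|_F^2/r. \tag{5.8}$$
Completing the square with $G\preceq\gamma^{-1}I$ and $X=-\gamma\hat E$ gives the key inequality
$$M(K^+)\preceq\gamma(\hat E-E)^\top(\hat E-E)-\gamma E^\top E\preceq\nu Q-\gamma E^\top E. \tag{5.9}$$

It follows that $P-A_{K^+}^\top PA_{K^+}=D_{K^+}-M(K^+)\succeq(1-\nu)Q\succ0$. For an eigenpair $(\mu,v)$ of $A_{K^+}$, this says $(1-|\mu|^2)v^*Pv>0$. So $K^+$ is stable.

We may therefore insert (5.9) into (5.7). Using $\Sigma_{K^+}\succeq\psi I$, and then (2.3) and (5.8),
$$J(K^+)-J(K)\le\nu\operatorname{tr}(Q\Sigma_{K^+})-\gamma\psi\|E\|_F^2\le\nu J(K^+)-\lambda[J(K)-J(K^*)].$$
Since $\nu\le1/2$, this implies $J(K^+)\le2J_0$. Substituting that bound on the right proves the lemma. ∎

**Step 2.** We iterate. Since $\gamma r\le1$ and $\psi\le\|\Sigma_{K^*}\|\le J_0/q$, we have $\lambda\le1$ and $1/\lambda\lesssim1$.

Suppose that $K_n$ is admissible. Let $\Delta_n=J(K_n)-J(K^*)$, and let $\delta_n=\|\hat\Theta-\Theta_{K_n}\|_F$ be the critic's error in round $n$. The actor uses $\hat E=\hat\Theta^{22}K_n-\hat\Theta^{21}$, so
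$$\|\hat E-E_{K_n}\|\le(1+\|K_n\|)\,\delta_n\lesssim\delta_n .$$
Hence there is a polynomial $\Gamma=\Gamma(J_0)$ such that $4J_0\nu/\lambda\le\Gamma\delta_n^2$, with $\nu$ as in Lemma 5.2. Call round $n$ *accurate* if
$$\Gamma\delta_n^2\le\max\{\epsilon,\Delta_n\}.$$
In an accurate round, $\nu\le\lambda\max\{\epsilon,\Delta_n\}/(4J_0)\le1/4$. Lemma 5.2 then shows that $K_{n+1}$ is stable and
$$\Delta_{n+1}\le(1-\lambda)\Delta_n+\tfrac\lambda2\max\{\epsilon,\Delta_n\}\le(1-\tfrac\lambda2)\max\{\epsilon,\Delta_n\}\le\Delta_0 .$$
In particular, $K_{n+1}$ is admissible. By induction, the conclusion of (a) holds whenever all $N$ rounds are accurate.

Now condition on any history in which rounds $0,\dots,n-1$ were accurate. By Theorem 4.2 and (4.2), $\delta_n^2\lesssim\epsilon/\Upsilon$ with probability at least $1-e^{-p}$. For a sufficiently large polynomial $\Upsilon$, this makes round $n$ accurate. A union bound over the first inaccurate round proves (a).

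For (b), take $p=16\epsilon^{-1/4}$. Since $\log T\le4T^{1/10}$,
$$\sqrt{T_n}/\log T_n\ge T_n^{2/5}/4\ge2^{16}\Upsilon\epsilon^{-2}=\Upsilon p^4/\epsilon,$$
so (4.2) holds. The lower bound on $N$ gives $(1-\lambda/2)^N\Delta_0\le\epsilon$. Finally, $\log(1/\epsilon)\le(4/e)\epsilon^{-1/4}$ gives $Ne^{-p}\le\exp(-15\epsilon^{-1/4})\le\epsilon^{10}$. ∎

### 5.3 Proof of Corollary 4.4

Let $K_n$ be admissible. On the event (5.3) we now have $Z\lesssim\Delta_0\sqrt\epsilon/\Upsilon$. It suffices to show that round $n$ is accurate on this event.

If $\Delta_n>\Delta_0/2$, then $\delta_n^2\lesssim Z\lesssim\Delta_n/\Upsilon$, because $\sqrt\epsilon\le\sqrt{J_0}\lesssim1$.

Otherwise $\sigma^2\operatorname{tr}R\le J(K_n)\le J_0-\Delta_0/2$. Put
$$c_0=\min\{\sigma^2\operatorname{tr}R,\ \|Q\|_F+\|R\|_F-\|D\|_F\}\in(0,J_0].$$
By (4.1), $\mathcal X_\Theta$ contains the ball of radius $c_0\Delta_0/(2J_0)$ around $\vartheta^*$. Take $\omega=0$ in (5.5) and maximize over this ball, to get $\|H^\top\bar\omega\|\lesssim Z/\Delta_0$. Lemma 3.2, the first inequality in (5.6), and $\Delta_0\le J_0$ give
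$$\delta_n\lesssim Z/\Delta_0\lesssim\sqrt\epsilon/\Upsilon .$$

In both cases the round is accurate for a sufficiently large polynomial $\Upsilon$. For the sample count, take $N=1+\lceil(2/\lambda)\log(\Delta_0/\epsilon)\rceil$ and $p=2+\log(N/\delta)$. ∎

## 6 Conclusion

The global convergence theorem rests on two inequalities. Inequality (5.9) shows that an inexact natural gradient step preserves stability and descends up to a quadratic error. Inequality (5.5) controls the critic, and it gives a faster rate once the target lies inside the projection set. Like the theorem of Yang et al., our results concern the on-policy algorithm, with each critic run started from the stationary law.

## Appendix A Proofs of the Auxiliary Results

### A.1 Proof of Proposition 3.1

By (2.3), each of $q\operatorname{tr}\Sigma_K$, $\psi\operatorname{tr}P_K$ and $r\psi\|K\|_F^2$ is at most $J_0$. Next,
$$S=W\operatorname{diag}(\Sigma_K,\sigma^2I)\,W^\top,\qquad W=\begin{pmatrix}I&0\\-K&I\end{pmatrix},\qquad\|W^{\pm1}\|\le1+\|K\| .$$
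Together with $\Sigma_K\succeq\psi I$, this bounds $\|S\|$ and $\|S^{-1}\|$.

Put $m=J_0/(q\psi)$, so that $qI\preceq P_K\preceq mqI$. By (2.1), $A_K^\top P_KA_K\preceq P_K-qI\preceq(1-1/m)P_K$. Iterating gives $\|A_K^j\|^2\le m(1-1/m)^j$, and hence $\sum_{j\ge0}\|A_K^j\|\le2m^{3/2}$. The last bound follows because, for $j\ge1$,
$$L^j=\begin{pmatrix}I\\-K\end{pmatrix}A_K^{j-1}\begin{pmatrix}A&B\end{pmatrix}. \qquad ∎$$

### A.2 Proof of Lemma 3.2

We compute $H$ from Gaussian fourth moments, as Yang et al. do, and suppress $\operatorname{svec}$. For symmetric $V$, put $\mathcal LV=V-L^\top VL$. Then
$$\mathbb E[z_0^\top Vz_0-z_1^\top Vz_1\mid z_0]=z_0^\top(\mathcal LV)z_0-\operatorname{tr}[(\mathcal LV)S],$$
where the constant is determined by the left side having mean zero. By (2.4), for $s\in\mathbb R$,
$$H(s,V)=\big(s,\ sS+2S(\mathcal LV)S\big),\qquad b=\big(J(K),\ J(K)S+2SDS\big).$$
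By (2.1),
$$\begin{pmatrix}I\\-K\end{pmatrix}^{\top}\Theta_K\begin{pmatrix}I\\-K\end{pmatrix}=D_K+A_K^\top P_KA_K=P_K .$$
Thus $L^\top\Theta_KL=\Theta_K-D$. That is, $\mathcal L\Theta_K=D$, which proves $H\vartheta^*=b$.

Finally, if $H(s,V)=(s,Y)$, then
$$\mathcal LV=\tfrac12S^{-1}(Y-sS)S^{-1},\qquad V=\sum_{j\ge0}(L^j)^\top(\mathcal LV)L^j .$$
Proposition 3.1 gives $\|V\|_F\lesssim|s|+\|Y\|_F$. Hence $H$ is invertible and $\|H^{-1}\|\lesssim1$. ∎
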